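\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SAReg}{\textnormal{SA-Regret}}

\title{The Exact Price of Dual Adaptivity:\\ Sharp Adaptive Regret of Universal Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dual adaptive algorithm has small regret on every interval without being told the curvature of the losses. On intervals of length $\tau$ within $T$ rounds, Zhang et al.\ (2025) obtain regret $O(\sqrt{\tau\log T})$, $O(\frac1\lambda\log\tau\log T)$ and $O(\frac d\alpha\log\tau\log T)$ for convex, $\lambda$-strongly convex and $\alpha$-exp-concave functions. We improve all three bounds and determine their optimal leading constants. With unit diameter and unit gradient bound, one algorithm attains
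\[
\sqrt{2\tau\ln\frac T\tau},\qquad
\frac{\ln(\lambda^2T)+\frac12\ln(\lambda^2\tau)}{\lambda},\qquad
\frac{\ln(\alpha^2T)+\frac d2\ln(\alpha^2\tau)}{\alpha},
\]
up to lower-order terms and a factor arbitrarily close to $1$. It uses one gradient and polylogarithmically many experts per round. We prove matching lower bounds for universal algorithms, when $\ln T\ll\tau\le T^{1-\Omega(1)}$ in the convex case and in the limit of small moduli in the other two. For algorithms that only have to handle general convex functions, we show that the optimal value is $\sqrt{\tau\ln(T/\tau)}$. Adapting to curvature therefore multiplies the adaptive regret of convex functions by exactly $\sqrt2$.
\end{abstract}

\noindent\textbf{Keywords:} Online Convex Optimization, Adaptive Regret, Universal Algorithms, Lower Bounds, Sharp Constants

\section{Introduction}

In online convex optimization (OCO), a learner picks $\w_t$ from a convex set $\Omega\subset\mathbb R^d$ in round $t$ and then pays $f_t(\w_t)$ for a convex function $f_t$ \citep{Zin03}. Its static regret is $\sum_{t=1}^Tf_t(\w_t)-\min_{\uu\in\Omega}\sum_{t=1}^Tf_t(\uu)$. When the environment changes, a more informative measure is the strongly adaptive regret \citep{HS07,DGS15}
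\[
\SAReg(T,\tau)=\max_{I\subseteq[T],\,|I|=\tau}\Big(\sum_{t\in I}f_t(\w_t)-\min_{\uu\in\Omega}\sum_{t\in I}f_t(\uu)\Big),
\]
where $I$ ranges over intervals.

\citet{UMA21,UMA25} ask for \emph{dual adaptivity}: this quantity should be small for convex, strongly convex and exp-concave functions, although the learner knows neither the class nor the modulus. Their algorithm UMA2 has the guarantees in the middle column of Table~\ref{tab}. These agree in order with those of efficient algorithms built for a single class, which suggests that adapting to curvature costs nothing. The guarantees come without lower bounds, so both the optimal values and the true cost remain to be found. We find them, and the cost turns out to be positive.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Functions & \citet[Theorem 2]{UMA25} & Optimal leading term\\
\midrule
convex & $O(\sqrt{\tau\log T})$ & $\sqrt{2\tau\ln(T/\tau)}$\\[3pt]
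$\lambda$-strongly convex & $O(\frac1\lambda\log\tau\log T)$ & $\frac1\lambda\big(\ln(\lambda^2T)+\frac12\ln(\lambda^2\tau)\big)$\\[3pt]
$\alpha$-exp-concave & $O(\frac d\alpha\log\tau\log T)$ & $\frac1\alpha\big(\ln(\alpha^2T)+\frac d2\ln(\alpha^2\tau)\big)$\\
\midrule
convex, universality not required & & $\sqrt{\tau\ln(T/\tau)}$\\
\bottomrule
\end{tabular}
\caption{Strongly adaptive regret with unit diameter and unit gradient bound. The last column is both an upper and a lower bound, up to $1+o(1)$, in the ranges stated in Corollary~\ref{cor}.}
\label{tab}
\end{table}

\paragraph{A Sharp Universal Algorithm} Our main upper bound, Theorem~\ref{thm:main}, gives one algorithm that attains the first three rows of Table~\ref{tab} simultaneously. UMA2 covers an interval by $O(\log\tau)$ pieces and pays for a new expert on each. To get the sharp constants, we can afford this payment only once. We therefore merge experts instead of discarding them, and show that all the merges cost an $\eps$-fraction of the regret, up to lower-order terms. The algorithm does not need to know $T$.

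\paragraph{A Sharp Algorithm for Convex Functions} If curvature may be ignored, a cascade of two-expert combiners has leading term $\sqrt{\tau\ln(T/\tau)}$ and keeps $O(\sqrt T)$ static regret (Theorem~\ref{thm:cvx}).

\paragraph{Lower Bounds and the Price of Dual Adaptivity} We show that static regret $B$ on $\tau^{-1/2}$-strongly convex functions forces regret about $\sqrt{2\tau\ln(T/(B\sqrt\tau))}$ on some interval of length $\tau$ (Theorem~\ref{thm:lbcvx}). An algorithm for convex functions may have $B\approx\sqrt T$, but a universal one must have $B\approx\sqrt\tau$. The logarithm doubles, and this produces the factor $\sqrt2$. Theorem~\ref{thm:lbcurv} gives the matching lower bounds for the two curved classes.

\paragraph{Organization} Section~\ref{sec:rel} discusses earlier work. Sections~\ref{sec:alg} and~\ref{sec:cvx} present the two algorithms, and Section~\ref{sec:lb} the lower bounds. The proofs are in Section~\ref{sec:ana}, and Section~\ref{sec:con} lists open questions.

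\section{Related Work}\label{sec:rel}

\subsection{Static Regret}
Online gradient descent (OGD) has regret $O(\sqrt T)$ for convex functions \citep{Zin03} and $O(\frac1\lambda\log T)$ for strongly convex ones. Online Newton step has regret $O(\frac d\alpha\log T)$ for exp-concave functions \citep{HAK07}. MetaGrad \citep{EK16} avoids knowing $\alpha$ by running quadratic surrogates at many learning rates and mixing them with tilted exponential weights. Maler \citep{WLZ19} adds an isotropic surrogate for strong convexity. We use both surrogates and the tilted weights, with retuned coefficients.

\subsection{Adaptive Regret}
When the modulus is known, Follow-the-Leading-History \citep{HS07} has $O(\log T)$ adaptive regret with $t$ experts in round $t$, and $O(\log^2T)$ with $O(\log t)$ experts. Intermediate schedules give $O(k\log T)$ with $O(kT^{1/k})$ experts \citep{GLL12,ZYJZ18}. For convex functions, \citet{JOWW17} improve the $O(\sqrt\tau\log T)$ bound of \citet{DGS15} to $O(\sqrt{\tau\log T})$. Recent papers work with the same worst-case rates, refining them by gradient variation \citep{XWZZ26} or transferring them to discounted regret \citep{YYZ26}. The closest work to ours is that of \citet{UMA21,UMA25}.

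Cascades of two-expert combiners are due to \citet{KP11}, and were developed further by \citet{DM19} and \citet{ZJYY22}. Section~\ref{sec:cvx} uses their architecture. Our combiner is a variant of $(A,B)$-Prod \citep{SNL14} with a weight floor in the spirit of Fixed Share \citep{HW98}. What we add is the tuning that gives the optimal constant.

\subsection{Lower Bounds and Sharp Constants}
In the coding of piecewise stationary sources, a change point costs $\ln T$ and each new parameter costs half a logarithm \citep{Mer93,SM99}. Our rates for curved functions are the OCO counterpart of this fact. \citet{AKCV12} determine the optimal adaptive regret for the mix loss over finitely many experts. \citet{Koo13} determines the exact trade-off between the static regrets to two experts.

Our lower bounds use the windowed change of measure from quickest change detection \citep{Lai98}. \citet{GIZ26} use an argument of this kind to obtain a lower bound of order $\log T$ for tracking a mean across a change point. We also use the minimax argument of \citet{Sht87}. To our knowledge, the constants in Table~\ref{tab} and the separation between universal and non-universal algorithms are new.

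\section{A Universal Algorithm with Sharp Adaptive Regret}\label{sec:alg}

\subsection{Preliminaries}
We work under the assumptions of \citet{UMA25}.
\begin{ass}\label{a1} The set $\Omega$ is convex and compact, with diameter at most $D$.\end{ass}
\begin{ass}\label{a2} Each $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le G$ on $\Omega$.\end{ass}

A function $f$ is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex on $\Omega$, and $\alpha$-exp-concave if $e^{-\alpha f}$ is concave on $\Omega$. We rescale so that $G=D=1$. To return to the original units, replace $\lambda$ by $\lambda D/G$ and $\alpha$ by $\alpha GD$, and multiply the regret by $GD$.

Write $\g_t=\nabla f_t(\w_t)$, $r_t(\uu)=\langle\g_t,\w_t-\uu\rangle\in[-1,1]$ and $\|\vv\|_A^2=\vv^\top A\vv$. The letter $C$ denotes an absolute constant that may change between occurrences. From $x-\ln(1+x)=\int_0^x\frac y{1+y}\,dy$ we get
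\begin{align}
\ln(1+x)&\le x-\frac{x^2}{2(1+a)}&&\text{for }a\ge0,\ -1<x\le a,\label{eq:logup}\\
\ln(1+x)&\ge x-\frac{x^2}{2(1-a)}&&\text{for }0\le a<1,\ x\ge-a.\label{eq:loglow}
\end{align}

\subsection{The Algorithm}
Fix an accuracy $\eps\in(0,1]$ and a point $\w_0\in\Omega$.

\paragraph{Tracks} Experts are organized in \emph{tracks}. A track consists of an integer $j\ge0$ and one of two geometries,
\[
(M_t,\nu)=(\Id,1)\qquad\text{or}\qquad(M_t,\nu)=(\g_t\g_t^\top,d).
\]
Its parameters and its surrogate gain are
\[
\mu=(1+\eps)^{-j},\quad \eta=\frac\mu{1+\mu},\quad n=\lceil\mu^{-2}\rceil,\quad
\rho_t(\uu)=\eta\Big(r_t(\uu)-\frac\mu2\|\w_t-\uu\|_{M_t}^2\Big).
\]
For $A\succ0$ put $h(A)=\frac\nu d\ln\det A$.

\paragraph{Expert-algorithm} An expert is a triple $(x,\m,A)$ of a weight, a point of $\Omega$ and a positive definite matrix. After round $t$ it becomes
\begin{equation}\label{eq:upd}
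x^+=xe^{\rho_t(\m)},\qquad
\m^+=\arg\max_{\vv\in\Omega}\Big\{\rho_t(\vv)-\frac12\|\vv-\m\|_A^2\Big\},\qquad
A^+=A+\eta\mu M_t.
\end{equation}
This is an OGD step in the first geometry and an online Newton step in the second.

\paragraph{Meta-algorithm} The decision is
\begin{equation}\label{eq:play}
\w_t=\frac{\sum\eta x\m}{\sum\eta x},
\end{equation}
where both sums run over the current experts of all tracks.

\paragraph{Creating and Merging Experts} In round $kn$, for $k=1,2,\dots$, a track creates a \emph{group} with label $k$. A group contains two experts, the \emph{scout} and the \emph{carrier}. Both start at $(\pi_{j,k},\w_0,\Id)$, where
\[
\pi_{j,k}=\frac1{4(j+1)(j+2)(k+3)\ln^2(k+3)}.
\]
A scout changes only through \eqref{eq:upd}. When groups merge, their carriers pool their weights and restart from the position of the youngest scout, with a shrunken copy of its matrix. The schedule is given by
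\[
b_i=\frac{3i(i+1)}\eps,\qquad K_i=\big\lceil(eb_i)^{1/\eps}\big\rceil,\qquad P_0=1,\qquad P_i=K_1\cdots K_i\quad(i\ge1).
\]
The \emph{level} of $k$ is the largest $i\ge0$ such that $P_i$ divides $k$.

\paragraph{Overall Procedure} Algorithm~\ref{alg} lists the steps. The tracks with $j=0$ have $n=1$, so \eqref{eq:play} is defined from the first round on.

\begin{algorithm}[t]
\caption{A universal algorithm with merging}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\FORALL{tracks whose period $n$ divides $t$}
\STATE Create the group with label $k=t/n$, and let $i$ be the level of $k$
\IF{$i\ge1$}
\STATE Partition the track's groups with labels in $(k-P_i,k]$ according to $\lfloor h(A)/\nu\rfloor$, where $A$ is the matrix of the group's scout
\FORALL{parts, including singletons}
\STATE Let $X$ be the total weight of the carriers in the part
\STATE Keep only the group with the largest label, and let $(x,\m,A)$ be its scout
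\STATE Reset its carrier to $(X,\m,A/b_i)$
\ENDFOR
\ENDIF
\ENDFOR
\STATE Submit $\w_t$ in \eqref{eq:play}, observe $\g_t$, and update every expert by \eqref{eq:upd}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Algorithm~\ref{alg} keeps at most $(C\ln(3t)/\eps)^{3+2/\eps}$ experts in round $t$. Under Assumptions~\ref{a1} and~\ref{a2}, the following hold for every $T$, every interval $I\subseteq[T]$ of length $\tau$, and every $\uu\in\Omega$. Let
\[
\ell=8+\ln\frac{\ln(3T)}\eps,\qquad
\Psi_\nu(\theta)=\ln(1+\theta^2T)+\frac\nu2\ln(1+\theta^2\tau)+C\big(\nu\ell+\sqrt{\ln T}\big).
\]
For both geometries and all $\theta\in(0,1]$,
\begin{equation}\label{eq:second}
\sum_{t\in I}r_t(\uu)\le\frac\theta2\sum_{t\in I}\|\w_t-\uu\|_{M_t}^2+(1+\eps)^3\Big(\frac1\theta+3\Big)\Psi_\nu(\theta).
\end{equation}
Moreover, the regret $\sum_{t\in I}(f_t(\w_t)-f_t(\uu))$ is at most
\begin{align}
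&(1+\eps)^3\sqrt{2\tau\ln(T/\tau)}+C\big(\sqrt{\tau\ell}+\ln T\big)&&\text{always},\label{eq:cvx}\\
&(1+\eps)^3(1/\lambda+4)\,\Psi_1(\lambda)&&\text{if $f_t$ is $\lambda$-strongly convex for all $t\in I$},\label{eq:sc}\\
&(1+\eps)^3(1/\alpha+4)\,\Psi_d(\alpha)&&\text{if $f_t$ is $\alpha$-exp-concave for all $t\in I$}.\label{eq:ec}
\end{align}
\end{thm}

\paragraph{Remark 1} The algorithm does not use $T$, so $T$ may be taken to be the right endpoint of $I$. Curvature is needed only on $I$, so the class and the modulus may change over time.

\paragraph{Remark 2} Fix $\eps$ and let $\alpha\le1$. Together with the trivial bound $\tau$, the theorem gives the orders
\[
O\Big(\sqrt{\tau\big(\log(T/\tau)+\log\log T\big)}\Big),\qquad O\Big(\frac{\log T}\lambda\Big),\qquad O\Big(\frac{\log T+d\log\tau}\alpha\Big).
\]
Each improves on Theorem~2 of \citet{UMA25}. Optimizing $\theta$ in \eqref{eq:second} also removes the covering factor $\log\tau$ from their second-order bounds. Our number of experts is polylogarithmic, but larger than their $O(\log^2T)$.

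\section{A Sharp Algorithm for General Convex Functions}\label{sec:cvx}

We now drop universality. Fix $\eps\in(0,1]$ and a longest time scale $T_0\ge4$. For $j=1,\dots,J$ let
\[
\mu_j=\frac{(1+\eps)^j}{\sqrt{T_0}},\qquad\eta_j=\frac{\mu_j}{1+\mu_j},\qquad\sigma_j=\eps^2(1+\eps)^{-(1+\eps)j},
\]
where $J$ is the largest index with $\mu_J\le1$. Stage $j$ holds an OGD iterate $\vv_{t,j}$ and a weight $p_{t,j}$, which start at $\w_0$ and $0$. In round $t$, set $\w_{t,0}=\w_0$ and
\[
\w_{t,j}=(1-p_{t,j})\w_{t,j-1}+p_{t,j}\vv_{t,j},
\]
and submit $\w_t=\w_{t,J}$. With $\Delta_{t,j}=\langle\g_t,\w_{t,j-1}-\vv_{t,j}\rangle$ and $\Pi$ the Euclidean projection, update
\[
\vv_{t+1,j}=\Pi_\Omega[\vv_{t,j}-\eps\mu_j\g_t],\qquad
p_{t+1,j}=\Pi_{[0,1]}\big[p_{t,j}+\eta_j(p_{t,j}+\sigma_j)\Delta_{t,j}\big].
\]

\begin{thm}\label{thm:cvx}
Under Assumptions~\ref{a1} and~\ref{a2}, the regret of this algorithm on every interval of length $\tau\le T_0$ is at most
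\[
(1+\eps)^3\sqrt{\tau\ln(T_0/\tau)}+C\big(\sqrt\tau/\eps+\ln(T_0/\tau)\big).
\]
\end{thm}

\paragraph{Remark 3} The choice $T_0=T$ gives the last row of Table~\ref{tab}, with static regret $O(\sqrt T/\eps)$. More generally, let $\sqrt T\le B\le T/2$ and $T_0=\lceil(T/B)^2\rceil$. Cutting $[T]$ into pieces of length at most $T_0$ shows that the static regret is $O(B/\eps)$. On short intervals the leading term is $\sqrt{2\tau\ln(T/(B\sqrt\tau))}$, which matches Theorem~\ref{thm:lbcvx} below.

\section{Lower Bounds and the Price of Dual Adaptivity}\label{sec:lb}

OGD with step size $\tau^{-1/2}$ has regret at most $\sqrt\tau$ on all intervals of one given length $\tau$. A larger lower bound must therefore involve a second length. We use the length $T$, and assume only a bound on the static regret.

In this section the algorithm may know all parameters and may observe each $f_t$ in full after playing. It may also be randomized, in which case the regret on each interval is taken in expectation. Limits are along sequences of parameters with $T\to\infty$, and all losses satisfy Assumption~\ref{a2}.

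\begin{thm}\label{thm:lbcvx}
Let $\Omega=[0,1]$, $\tau\le T/2$ and $\Lambda=\ln\frac T{B\sqrt\tau}$. Suppose that $\Lambda\to\infty$ and $\Lambda=o(\tau)$. If an algorithm has static regret at most $B$ on every sequence of $\tau^{-1/2}$-strongly convex functions, then on some such sequence
\[
\SAReg(T,\tau)\ge(1-o(1))\sqrt{2\tau\Lambda}.
\]
\end{thm}

\begin{thm}\label{thm:lbcurv}
Fix an integer $\nu\ge1$. Let $\Omega=[0,\nu^{-1/2}]^\nu$, $\tau\le T/2$ and $\Lambda=\ln\frac{\kappa T}B$. Suppose that $\kappa\to0$, $\Lambda\to\infty$ and $\Lambda=o(\kappa^2\tau)$. If an algorithm has static regret at most $B$ on every sequence of $\kappa$-exp-concave functions, then on some such sequence
\[
\SAReg(T,\tau)\ge\frac{1-o(1)}\kappa\Big(\Lambda+\frac\nu2\ln(\kappa^2\tau)\Big).
\]
For $\nu=1$, the statement also holds with $\kappa$-strongly convex functions in place of $\kappa$-exp-concave ones.
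\end{thm}

Call an algorithm \emph{rate-optimal} if its static regret on convex functions is at most $T^{1/2+o(1)}$. Call it \emph{universal} if, in addition, its static regret on $\kappa$-strongly convex and on $\kappa$-exp-concave functions is at most $T^{o(1)}/\kappa$, uniformly over $\kappa\in(0,1]$. In fixed dimension, UMA2 and Algorithm~\ref{alg} are both universal.

\begin{cor}\label{cor}
Fix $d$ and $c\in(0,1)$. In the worst case over domains and losses, the smallest achievable $\SAReg(T,\tau)$ is as follows.
\begin{enumerate}
\item[(a)] Let $\tau/\ln T\to\infty$ and $\tau\le T^{1-c}$. On convex functions, it is $(1+o(1))\sqrt{\tau\ln(T/\tau)}$ among rate-optimal algorithms, and $(1+o(1))\sqrt{2\tau\ln(T/\tau)}$ among universal algorithms.
\item[(b)] Let $\kappa\to0$, $\kappa^2\tau/\ln T\to\infty$, $\kappa^2T\ge T^c$ and $\tau\le T/2$. Among universal algorithms, it is
\[
\frac{1+o(1)}\kappa\Big(\ln(\kappa^2T)+\frac\nu2\ln(\kappa^2\tau)\Big),
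\]
with $\nu=1$ on $\kappa$-strongly convex functions and $\nu=d$ on $\kappa$-exp-concave functions.
\end{enumerate}
Algorithm~\ref{alg} with $\eps=1/\ln\ln T$ attains all the universal values simultaneously.
\end{cor}

\paragraph{Remark 4} With this $\eps$ the algorithm keeps $\exp(O((\ln\ln T)^2))$ experts. With fixed $\eps$ it keeps polylogarithmically many and is within $(1+\eps)^3+o(1)$ of optimal. In part (b), $\kappa$ may tend to zero arbitrarily slowly.

\section{Analysis}\label{sec:ana}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Number of experts} A track has experts in round $t$ only if $n\le t$, which implies $j\le(\ln t)/\eps$. Fix such a track and write $k=\lfloor t/n\rfloor=\sum_ia_iP_i$ with $0\le a_i<K_{i+1}$ and $0\le i\le\log_2t$. Split $(0,k]$ into $a_i$ blocks of length $P_i$ for each $i$, longest first.

The right endpoint of a block of length $P_i$ has level $i$. If $i\ge1$, the groups with labels in this block have therefore been merged. Every scout has $0\le h(A)/\nu\le\ln(1+t)$, so at most $1+\ln(1+t)$ labels survive in each block. The total number of experts is thus at most
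\[
4\Big(1+\frac{\ln t}\eps\Big)\big(1+\ln(1+t)\big)\sum_{0\le i\le\log_2t}K_{i+1}\le\Big(\frac{C\ln(3t)}\eps\Big)^{3+2/\eps}.
\]

\paragraph{Aligned intervals} The main step concerns intervals that begin when a track creates a group.

\begin{lemma}\label{lem:aligned}
Fix a track. Let $[s,q]\subseteq[T]$ have length at most $\tau$, and let $n$ divide $s$. Then for every $\uu\in\Omega$,
\[
\sum_{t=s}^q\Big(r_t(\uu)-\frac\mu2\|\w_t-\uu\|^2_{M_t}\Big)
\le(1+\eps)^2\Big(\frac1\mu+3\Big)\Big(\ln(1+\mu^2T)+\frac\nu2\ln(1+\mu^2\tau)+C\nu\ell\Big).
\]
\end{lemma}

Given a track, let $I'$ be the longest initial segment of $I$ that contains no multiple of $n$. Then $|I'|\le n-1<\mu^{-2}$, and Lemma~\ref{lem:aligned} applies to $I\setminus I'$ whenever it is nonempty.

\paragraph{Convex functions} Let $\phi(y)=\sqrt{y(\ln(T/y)+\ell)}$ on $(0,T]$. Since $\ell\ge8$, this function is increasing and satisfies $\phi(y/4)\le0.6\,\phi(y)$. Put $L=\ln(T/\tau)+\ell$. If $\tau\le2L$, then $\sum_Ir_t(\uu)\le\tau\le\sqrt2\,\phi(\tau)$.

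If $\tau>2L$, take the track with $M_t=\Id$ and $\mu\le\sqrt{2L/\tau}<(1+\eps)\mu$. Then $|I'|\le2\tau/L\le\tau/4$. We also have $\ln(1+\mu^2\tau)\le\ln(1+2L)\le C\ell$ and $\ln(1+\mu^2T)\le\ln(T/\tau)+C\ell$. Lemma~\ref{lem:aligned} and $\|\w_t-\uu\|\le1$ give
\begin{equation}\label{eq:bulk}
\sum_{t\in I\setminus I'}r_t(\uu)\le\frac{\mu\tau}2+(1+\eps)^2\Big(\frac1\mu+3\Big)(L+C\ell)
\le(1+\eps)^3\sqrt2\,\phi(\tau)+C\big(\sqrt{\tau\ell}+L\big).
\end{equation}
As $\ell\le L\le\tau$, the right side is at most $C_1\phi(\tau)$ for an absolute constant $C_1\ge\sqrt2$. Induction on the length, using $|I'|\le\tau/4$ and $1+0.6\cdot2.5=2.5$, now shows that
\begin{equation}\label{eq:crude}
\sum_{t\in I}r_t(\uu)\le2.5\,C_1\,\phi(|I|)\qquad\text{for every interval }I\subseteq[T].
\end{equation}
Since $\phi(2\tau/L)^2=\frac{2\tau}L(L+\ln\frac L2)\le4\tau$, inequality \eqref{eq:crude} bounds the contribution of $I'$ by $C\sqrt\tau$. Add this to \eqref{eq:bulk}. In both cases, \eqref{eq:cvx} follows from convexity and $\phi(\tau)\le\sqrt{\tau\ln(T/\tau)}+\sqrt{\tau\ell}$.

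\paragraph{Second-order bound} Take the track of the required geometry with $\mu\le\theta<(1+\eps)\mu$. By \eqref{eq:crude}, the segment $I'$ contributes at most $C\mu^{-1}\sqrt{\ln T+\ell}$. Adding Lemma~\ref{lem:aligned} for $I\setminus I'$ proves \eqref{eq:second}.

\paragraph{Curved functions} If $f_t$ is $\lambda$-strongly convex, then $f_t(\w_t)-f_t(\uu)\le r_t(\uu)-\frac\lambda2\|\w_t-\uu\|^2$. So \eqref{eq:second} with $\theta=\lambda/(1+\lambda)$ gives \eqref{eq:sc}.

If $f_t$ is $\alpha$-exp-concave, then $e^{-\alpha f_t(\uu)}\le e^{-\alpha f_t(\w_t)}(1+\alpha r_t(\uu))$. By \eqref{eq:logup},
\[
f_t(\w_t)-f_t(\uu)\le\frac1\alpha\ln\big(1+\alpha r_t(\uu)\big)\le r_t(\uu)-\frac\alpha{2(1+\alpha)}r_t(\uu)^2.
\]
So \eqref{eq:second} with $M_t=\g_t\g_t^\top$ and $\theta=\alpha/(1+\alpha)$ gives \eqref{eq:ec}. \qed

\subsection{Proof of Lemma~\ref{lem:aligned}}
Define the \emph{score} of an expert $(x,\m,A)$ against $\uu$ by
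\[
S=\ln x+\frac{1+\mu}2h(A)-\frac12\|\uu-\m\|_A^2.
\]
We use two facts, which are proved in the next subsections.

\begin{lemma}\label{lem:weight} The total weight of all experts never exceeds $1$.\end{lemma}
\begin{lemma}\label{lem:score} Under the update \eqref{eq:upd}, the new score satisfies $S^+\ge S+\rho_t(\uu)$.\end{lemma}

Put
\[
\omega=-\ln\pi_{j,\lfloor T/n\rfloor},\qquad H=\nu\ln(1+\mu^2\tau),\qquad\Gamma=\omega+\frac12+\frac{1+\mu}2H.
\]
Since $n\le s\le T$, we have $j\le(\ln T)/\eps$, and hence $\omega\le\ln(1+\mu^2T)+C\ell$. A group created in $[s,q]$ starts with both scores at least $-\omega-\frac12$. Until the end of round $q$, its scout has $A\preceq(1+\mu^2\tau)\Id$ and so $h(A)\le H$. The matrix of a carrier is always dominated by that of the scout in its group, so the same bound holds for the carrier.

\paragraph{A maximal subinterval} Let $R(a,t)=\sum_{i=a}^{t-1}\rho_i(\uu)$ and
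\[
Z=\max\{R(a,t):\ s\le a\le t\le q+1,\ n\text{ divides }a\}.
\]
It suffices to bound $Z$, and we may assume $Z>0$. Let $(a,t_*)$ attain the maximum. We follow the group created in round $a$ until the end of round $t_*-1$, passing at each merge to the group that survives in its part. Let these merges occur in rounds $k_1n<\dots<k_Nn$, at levels $i_1,\dots,i_N\ge1$.

\paragraph{The cost of one merge} Consider one of them, in round $t$ at level $i$. Let $(x,\m,A)$ be the surviving scout. It is the youngest in its part, so it was created in a round $a'\in[a,t]$. Since $n$ divides $t$, maximality gives $R(a,t)=Z-R(t,t_*)\ge0$. It also gives $R(a,a')\le Z$. Therefore
\[
R(a',t)=R(a,t)-R(a,a')\ge-Z.
\]
By Lemma~\ref{lem:score}, the score of this scout is at least $-\omega-\frac12-Z$. We have $h(A)\le H$, and $x\le1$ by Lemma~\ref{lem:weight}. It follows that the scout is close to the comparator:
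\begin{equation}\label{eq:close}
\frac12\|\uu-\m\|_A^2\le\Gamma+Z.
\end{equation}

Let $(x',\m',A')$ be the carrier we follow, just before the merge. Its group lies in the same part as the surviving scout, so $h(A')\le h(A)+\nu$. The new carrier $(X,\m,A/b_i)$ has $X\ge x'$ and $h(A/b_i)=h(A)-\nu\ln b_i$. By \eqref{eq:close}, the merge lowers the score we follow by at most
\begin{equation}\label{eq:cost}
\frac{1+\mu}2\,\nu\ln(eb_i)+\frac{\Gamma+Z}{b_i}.
\end{equation}

\paragraph{The cost of all merges} After merge $l$, our group has a label at most $k_l$. It takes part in merge $l+1$, so $k_{l+1}-P_{i_{l+1}}<k_l<k_{l+1}$. Thus $P_{i_{l+1}}$ does not divide $k_l$, which means that $i_l<i_{l+1}$. Consequently
\[
\sum_{l=1}^N\frac1{b_{i_l}}\le\sum_{i\ge1}\frac\eps{3i(i+1)}=\frac\eps3.
\]
If $N\ge2$, then $k_N-k_{N-1}$ is a positive multiple of $P_{i_{N-1}}$, so $P_{i_{N-1}}\le\tau/n\le\mu^2\tau$. By the definition of $K_i$,
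\[
\sum_{l=1}^{N-1}\ln(eb_{i_l})\le\eps\ln P_{i_{N-1}}\le\eps\ln(1+\mu^2\tau).
\]
The last merge, if there is one, has $i_N\le\log_2T$ and so $\ln(eb_{i_N})\le C\ell$.

\paragraph{Conclusion} The score we follow starts at $-\omega-\frac12$ or more. It gains at least $Z$ from the updates, loses at most \eqref{eq:cost} at each merge, and ends at $\frac{1+\mu}2H$ or less. Hence
\[
Z\le\Gamma+\frac\eps3(\Gamma+Z)+\frac{1+\mu}2(\eps H+C\nu\ell).
\]
Since $\frac{1+\eps/3}{1-\eps/3}\le1+\eps$, this gives
\[
Z\le(1+\eps)^2(1+\mu)\Big(\ln(1+\mu^2T)+\frac H2+C\nu\ell\Big).
\]
Divide by $\eta$ and use $(1+\mu)/\eta=(1+\mu)^2/\mu\le1/\mu+3$. \qed

\subsection{Proof of Lemma~\ref{lem:weight}}
In both geometries $r_t(\m)^2\le\|\w_t-\m\|^2_{M_t}$. Since $\mu=\eta/(1-\eta)$, inequality \eqref{eq:loglow} gives
\[
\rho_t(\m)\le\eta r_t(\m)-\frac{(\eta r_t(\m))^2}{2(1-\eta)}\le\ln\big(1+\eta r_t(\m)\big).
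\]
By \eqref{eq:play}, $\sum\eta x\,r_t(\m)=0$. So the update does not increase the total weight, and neither does a merge. The weight created over all time is
\[
4\sum_{j\ge0}\sum_{k\ge1}\pi_{j,k}\le\int_3^\infty\frac{dy}{y\ln^2y}=\frac1{\ln3}<1.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:score}}
This is the one-step analysis of \citet{HAK07}, with the constants tracked. Let $\mathbf z=\nabla\rho_t(\m)=-\eta(\g_t+\mu M_t(\m-\w_t))$. The function maximized in \eqref{eq:upd} is
\[
\Phi(\vv)=\rho_t(\m)+\langle\mathbf z,\vv-\m\rangle-\frac12\|\vv-\m\|^2_{A^+}.
\]
Optimality of $\m^+$ over $\Omega$ gives $\Phi(\uu)\le\Phi(\m^+)-\frac12\|\uu-\m^+\|^2_{A^+}$. Bounding $\Phi(\m^+)$ by the unconstrained maximum, we obtain
\[
\rho_t(\uu)-\frac12\|\uu-\m\|_A^2\le\rho_t(\m)+\frac12\|\mathbf z\|^2_{(A^+)^{-1}}-\frac12\|\uu-\m^+\|^2_{A^+}.
\]
As $\rho_t(\m)=\ln x^+-\ln x$, it remains to show that $\|\mathbf z\|^2_{(A^+)^{-1}}\le(1+\mu)(h(A^+)-h(A))$. Note that $\mu^2=(1+\mu)\eta\mu$.

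In the first geometry, $A=a\Id$, $A^+=a^+\Id$ and $\|\mathbf z\|\le\eta(1+\mu)=\mu$. Hence $\|\mathbf z\|^2_{(A^+)^{-1}}\le(1+\mu)(1-a/a^+)$. In the second geometry, $\mathbf z=\xi\g_t$ with $|\xi|\le\mu$, so the matrix determinant lemma gives
\[
\|\mathbf z\|^2_{(A^+)^{-1}}\le(1+\mu)\eta\mu\|\g_t\|^2_{(A^+)^{-1}}=(1+\mu)\Big(1-\frac{\det A}{\det A^+}\Big).
\]
In both cases $1-y\le-\ln y$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:cvx}}
Fix an interval $I$ of length $\tau$. Consider one stage and drop its index. For $p^*\in\{0,1\}$, the function $U(p)=p-(p^*+\sigma)\ln(p+\sigma)$ is convex on $(-\sigma,\infty)$ and is minimized at $p^*$. Projection onto $[0,1]$ therefore does not increase it. Before the projection, the update multiplies $p_t+\sigma$ by $1+\eta\Delta_t>0$. By \eqref{eq:loglow} and $|\Delta_t|\le1$,
\begin{align*}
U(p_{t+1})-U(p_t)&\le\eta(p_t+\sigma)\Delta_t-(p^*+\sigma)\ln(1+\eta\Delta_t)\\
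&\le\eta(p_t-p^*)\Delta_t+(p^*+\sigma)\eta\mu/2.
\end{align*}
On $[0,1]$, the function $U$ varies by at most $1$ when $p^*=0$, and by at most $(1+\sigma)\ln(1+1/\sigma)$ when $p^*=1$. Summing over $I$ gives
\begin{align}
\sum_{t\in I}\langle\g_t,\w_{t,j}-\w_{t,j-1}\rangle&=-\sum_{t\in I}p_{t,j}\Delta_{t,j}\le\frac1{\eta_j}+\frac{\sigma_j\mu_j\tau}2,\label{eq:default}\\
\sum_{t\in I}\langle\g_t,\w_{t,j}-\vv_{t,j}\rangle&=\sum_{t\in I}(1-p_{t,j})\Delta_{t,j}\le(1+\sigma_j)\Big(\frac{\ln(1+1/\sigma_j)}{\eta_j}+\frac{\mu_j\tau}2\Big).\label{eq:chall}
\end{align}
Telescoping $\|\vv_{t,j}-\uu\|^2$ gives the usual OGD bound
\begin{equation}\label{eq:ogd}
\sum_{t\in I}\langle\g_t,\vv_{t,j}-\uu\rangle\le\frac1{2\eps\mu_j}+\frac{\eps\mu_j\tau}2.
\end{equation}

Let $L=4+\ln(T_0/\tau)$. If $\tau\le L$, the regret is at most $L$ and we are done. Otherwise $2/\sqrt{T_0}\le\sqrt{L/\tau}<1$, so some $j\in[J]$ satisfies $\mu_j\le\sqrt{L/\tau}<(1+\eps)\mu_j$. The regret is at most the sum of \eqref{eq:default} over the stages above $j$, plus \eqref{eq:chall} and \eqref{eq:ogd} for stage $j$.

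For the stages above $j$, we have
\[
\sum_{i>j}\frac1{\eta_i}\le\frac2{\eps\mu_j},\qquad
\sum_{i}\sigma_i\mu_i\le\frac{\eps^2}{\sqrt{T_0}\,\big((1+\eps)^\eps-1\big)}\le\frac2{\sqrt{T_0}}.
\]
Together they contribute at most $C\sqrt\tau/\eps$. Next, $(1+\eps)^j\le\sqrt{LT_0/\tau}$ implies
\[
\ln(1+1/\sigma_j)\le\frac{1+\eps}2(L+\ln L)+\ln\frac2{\eps^2}.
\]
We also have $\sigma_j\le\eps$ and $1/\eta_j\le(1+\eps)\sqrt{\tau/L}+1$. So \eqref{eq:chall} and \eqref{eq:ogd} add up to at most
\[
\frac{(1+\eps)^3+1+2\eps}2\sqrt{\tau L}+C\Big(\frac{\sqrt\tau}\eps+L\Big).
\]
The first coefficient is at most $(1+\eps)^3$, and $\sqrt{\tau L}\le\sqrt{\tau\ln(T_0/\tau)}+2\sqrt\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:lbcvx}}
Replace each decision of a randomized algorithm by its mean given the past losses. By Jensen's inequality, this does not increase the expected regret on any interval of any fixed sequence. So here and in the proof of Theorem~\ref{thm:lbcurv} we may assume that the algorithm is deterministic.

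The next lemma says that a learner who stays near $0$ on fair coin flips must miss some biased block.

\begin{lemma}\label{lem:miss}
Let $v_t\in[0,1]$ be a function of $y_1,\dots,y_{t-1}\in\{\pm1\}$. Suppose that $\E\sum_{t=1}^Tv_t^2\le W$ for independent uniform signs. Let $n\le T/2$ be a positive integer, let $\gamma\in(0,1)$, and put $z=\gamma\sqrt n$. If
\begin{equation}\label{eq:cond}
8Wz^2\exp\Big(\frac{1+\gamma}2z^2+4z\Big)\le T,
\end{equation}
then there are a sign sequence and an interval $I\subseteq[1,T/2]$ of length $n$ such that
\[
\sum_{t\in I}y_t\ge(z-4)\sqrt n\qquad\text{and}\qquad\sum_{t\in I}y_tv_t\le5\sqrt n.
\]
\end{lemma}

Let $\lambda=\tau^{-1/2}$ and $f_t(w)=\frac\lambda2w^2-(1-\lambda)y_tw$. These functions are $\lambda$-strongly convex, with $|f_t'|\le1$ and $f_t(0)=0$. For uniform signs, the expected regret against $0$ is $\frac\lambda2\E\sum_tw_t^2$, and it is at most $B$. So we may take $v_t=w_t$ and $W=2B\sqrt\tau=2Te^{-\Lambda}$.

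Fix $\delta\in(0,1)$, and set $n=\tau$ and $z^2=2(1-\delta)\Lambda$. Then $z\to\infty$ and $\gamma=z/\sqrt\tau\to0$, so \eqref{eq:cond} eventually holds. On the interval given by Lemma~\ref{lem:miss},
\[
\sum_{t\in I}\big(f_t(w_t)-f_t(1)\big)\ge(1-\lambda)\sum_{t\in I}y_t(1-w_t)-\frac{\lambda\tau}2\ge(1-\lambda)(z-9)\sqrt\tau-\frac{\sqrt\tau}2.
\]
The right side is $(1-o(1))\sqrt{2(1-\delta)\tau\Lambda}$, and $\delta$ is arbitrary. \qed

\subsection{Proof of Lemma~\ref{lem:miss}}
The range $[1,T/2]$ contains at least $T/(4n)$ disjoint intervals of length $n$. One of them, $I$, satisfies $\E\sum_Iv_t^2\le4Wn/T$. Let $\mathbb P$ be the uniform law and let $F=\{\sum_Iv_t^2>\gamma^{-2}\}$. Markov's inequality gives $\mathbb P(F)\le4Wz^2/T$.

Under a second law $\mathbb Q$, let the signs be independent, with mean $\gamma$ on $I$ and mean $0$ elsewhere. Define
\[
E_1=\Big\{\Big|\sum_{t\in I}(y_t-\gamma)\Big|\le4\sqrt n\Big\},\qquad
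E_2=\Big\{\Big|\sum_{t\in I}(y_t-\gamma)v_t\Big|\le4\sqrt n\Big\}.
\]
Both sums are $\mathbb Q$-martingales with second moment at most $n$. By Chebyshev's inequality, each event has $\mathbb Q$-probability at least $15/16$. On $E_1$, inequality \eqref{eq:logup} gives
\[
\ln\frac{d\mathbb Q}{d\mathbb P}=\sum_{t\in I}\ln(1+\gamma y_t)\le z^2+4z-\frac{z^2}{2(1+\gamma)}\le\frac{1+\gamma}2z^2+4z.
\]
By \eqref{eq:cond}, $\mathbb Q(F\cap E_1)\le1/2$. Hence $E_1\cap E_2\cap F^c$ has $\mathbb Q$-probability at least $3/8$ and is nonempty. On $F^c$, the Cauchy--Schwarz inequality gives $\gamma\sum_Iv_t\le\sqrt n$. So every sequence in $E_1\cap E_2\cap F^c$ has both required properties. \qed

\subsection{Proof of Theorem~\ref{thm:lbcurv}}
Choose $\beta=(1+o(1))\kappa$ with $\beta(1-\beta)/(1+\beta)^2=\kappa$, and let $a=\beta/(1-\beta)$. Then $\kappa\le a=(1+o(1))\kappa$. We use the losses
\[
f_t(\w)=-\frac1a\ln\big(1+\beta y_t\w[i_t]\big),\qquad y_t\in\{\pm1\},\quad i_t\in[\nu],
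\]
where $\w[i]$ is the $i$-th coordinate. Their gradients have norm at most $\beta/(a(1-\beta))=1$. They are $a$-exp-concave, and hence $\kappa$-exp-concave. For $\nu=1$ they are also $\kappa$-strongly convex, since $f_t''\ge\beta^2/(a(1+\beta)^2)=\kappa$.

Fix $\delta\in(0,1/3)$, and put $\zeta=\nu^{-1/2}$ and $\mathcal U=[(1-\delta)\zeta,\zeta]^\nu$. We build the bad interval in two phases. The first forces regret against every point of $\mathcal U$. The second forces further regret against one of these points.

\paragraph{First phase} Take $i_t=1$ and $v_t=\w_t[1]$ for all $t$. For uniform signs, the expected regret against $\mathbf 0$ is
\[
-\frac1{2a}\E\sum_t\ln(1-\beta^2v_t^2)\ge\frac{\beta^2}{2a}\E\sum_tv_t^2.
\]
So we may eventually take $W=3B/\kappa=3Te^{-\Lambda}$. Set $\gamma=\beta\zeta$ and $n=\lfloor2(1-\delta)\Lambda/\gamma^2\rfloor$. Then $n=o(\tau)$ and $z^2=2(1-\delta)\Lambda-o(1)$, so \eqref{eq:cond} eventually holds.

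Take the signs and the interval $I$ from Lemma~\ref{lem:miss}. For every $\uu\in\mathcal U$, inequality \eqref{eq:loglow} and $\ln(1+x)\le x$ give
\begin{align}
a\sum_{t\in I}\big(f_t(\w_t)-f_t(\uu)\big)
&\ge\beta\uu[1]\sum_{t\in I}y_t-\frac{n\gamma^2}{2(1-\beta)}-\beta\sum_{t\in I}y_tv_t\notag\\
&\ge(1-\delta)z(z-4)-\frac{z^2}{2(1-\beta)}-\frac{5z}\zeta
\ \ge\ (1-3\delta-o(1))\Lambda.\label{eq:phase1}
\end{align}

\paragraph{Second phase} Keep the losses up to the end of $I$, and choose the next $\tau-n$ losses anew. These rounds lie in $[T]$ because $\tau\le T/2$. Split them into $\nu$ runs, each of length at least $\tau/(2\nu)$, and let $i_t=i$ on run $i$. For a sign sequence $y$ on these rounds, define
\[
\hat p(y)=\prod_t\frac{1+\beta y_t\w_t[i_t]}2,\qquad p_\uu(y)=\prod_t\frac{1+\beta y_t\uu[i_t]}2.
\]
Both are probability distributions, since $\w_t$ depends only on earlier signs. The regret against $\uu$ in this phase is $\frac1a\ln(p_\uu(y)/\hat p(y))$. Averaging over $\hat p$, as in \citet{Sht87}, gives
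\[
\max_y\max_{\uu\in\mathcal U}\frac{p_\uu(y)}{\hat p(y)}\ge\sum_y\max_{\uu\in\mathcal U}p_\uu(y).
\]

The right side factorizes over the runs. On a run of length $m$, the mean sign $\beta\uu[i]$ ranges over an interval of length $\delta\gamma$. This interval contains at least $\delta\gamma\sqrt m/4$ points spaced $4/\sqrt m$ apart. For each point, consider the event that the empirical mean is at distance less than $2/\sqrt m$ from it. These events are disjoint. By Chebyshev's inequality, each has probability at least $3/4$ under its own parameter. The factor of the run is therefore at least $\frac3{16}\delta\gamma\sqrt m$.

Hence some $y$ and some $\uu\in\mathcal U$ give regret at least $\frac1a\big(\frac\nu2\ln(\kappa^2\tau)-O(1)\big)$ in the second phase, where the constant depends only on $\nu$ and $\delta$. The two phases form an interval of length $\tau$. Add \eqref{eq:phase1} for this $\uu$, and recall that $\delta$ is arbitrary. \qed

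\subsection{Proof of Corollary~\ref{cor}}
For the upper bounds, take $\eps=1/\ln\ln T$ in Theorems~\ref{thm:main} and~\ref{thm:cvx}, with $T_0=T$. Then $\ell=O(\ln\ln T)$. The case $\tau=T$ shows that the first algorithm is universal and the second is rate-optimal. In the range of (a), $\ln(T/\tau)\ge c\ln T$ and the remainder terms are $o(\sqrt{\tau\ln T})$. In the range of (b), $\nu\ell+\sqrt{\ln T}=o(\ln(\kappa^2T))$ and $1/\kappa+4=(1+o(1))/\kappa$.

For the lower bounds, view $[0,1]$ as a segment in $\mathbb R^d$. In Theorem~\ref{thm:lbcvx}, a rate-optimal algorithm admits $B=T^{1/2+o(1)}$, so $\Lambda=(\frac12-o(1))\ln(T/\tau)$. A universal algorithm admits $B=T^{o(1)}\sqrt\tau$, so $\Lambda=(1-o(1))\ln(T/\tau)$. In Theorem~\ref{thm:lbcurv}, a universal algorithm admits $B=T^{o(1)}/\kappa$, so $\Lambda=(1-o(1))\ln(\kappa^2T)$. The growth conditions on $\Lambda$ hold in the stated ranges. \qed

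\section{Conclusion and Future Work}\label{sec:con}
We have determined the leading term of the strongly adaptive regret of universal algorithms for three classes of functions, in the ranges of Corollary~\ref{cor}. One algorithm attains all three values. For convex functions, universality costs a factor of exactly $\sqrt2$.

Three questions remain open. First, our constants for curved functions are proved optimal only in fixed dimension and as $\lambda D/G$ or $\alpha GD$ tends to zero. We do not know the constants when these ratios are of order one. Second, the term $\sqrt{\tau\log\log T}$ in \eqref{eq:cvx} matters when $T/\tau$ is polylogarithmic, and we have not determined the optimal universal bound there. Third, the exponent in our number of experts grows like $1/\eps$. It would be useful to reach the sharp constants with $O(\log^2T)$ experts.

\end{document}
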